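\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inp}[1]{\left\langle #1 \right\rangle}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Four pairs show that the optimal assignment kernel\\ is not positive definite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a proof in a few lines of Vert's theorem that the optimal assignment kernel is not always positive definite. It uses four tuples of length two, which is the least possible.
\end{abstract}

\section{Introduction}

A symmetric function $k:\Xcal\times\Xcal\rightarrow\RR$ is a \emph{positive definite kernel} on the set $\Xcal$ if all its Gram matrices $\left(k(x_i,x_j)\right)_{i,j=1}^n$ are positive semidefinite. Equivalently \cite{Aronszajn}, some map $\Phi$ from $\Xcal$ to a Hilbert space $\Hcal$ satisfies
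\begin{equation}\label{eq:inp}
k(x,y)=\inp{\Phi(x),\Phi(y)}\qquad\text{for all }x,y\in\Xcal\,.
\end{equation}
We only need this for finitely many points, where it is the factorization $K=M^\top M$ of a positive semidefinite matrix.

Representation (\ref{eq:inp}) is what lets linear learning algorithms run on structured objects \cite{Scholkopf}. To apply them to molecules, Fr\"ohlich et al.\ \cite{Frohlich} introduced the \emph{optimal assignment kernel}, which scores two objects by the best one-to-one matching of their parts, and asserted that it is positive definite. Vert \cite{Vert} disproved this. He takes the Gaussian kernel on the corners of a square and tabulates the $21$ kernel values between the six pairs of corners. He then shows, through a chain of right angles and coplanarities, that the six images would form a three-dimensional configuration in which one distance has two different values. His is the simplest proof we have found in the literature. Later, Kriege, Giscard and Wilson \cite{Kriege} identified a class of base kernels for which the construction is positive definite. Mixon and Qaddura \cite[Theorem 38]{Mixon} determined the compact groups $G$ of linear isometries for which $\max_{g\in G}\inp{x,gy}$ is positive definite. Their classification rules out optimal assignment of pairs with the dot product of $\RR^2$, although that base kernel is not nonnegative as required below.

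In this note we reduce Vert's theorem to the fact that the maximum of two coordinates is not an additive function. We keep his square and, like him, argue by contradiction from (\ref{eq:inp}). With the dot product in place of the Gaussian kernel, however, four pairs are enough, and a single linear relation replaces both the table and the geometry. This proves the whole theorem. So that nothing in \cite{Vert} is lost, we also recover its Gaussian example, for every bandwidth, from one alternating sum over four pairs. That sum is adapted from the classical matrix $\left(\cos((i-j)\pi/4)\right)_{i,j=1}^4$, which is positive semidefinite while its entrywise absolute value is not; see \cite{Bhatia}. Finally we show that three tuples never give a counterexample.

\section{Main result}

Let $k_1$ be a positive definite kernel with nonnegative values on a set $\Xcal'$, called the base kernel. Let $\Xcal$ be the set of finite tuples of elements of $\Xcal'$, and write $|x|$ for the length of $x\in\Xcal$.

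\begin{defi}\label{def}
The \emph{optimal assignment kernel} is the symmetric function $k_A$ on $\Xcal\times\Xcal$ given, for $|x|\leq|y|$, by
$$
k_A(x,y)=\max_{\pi}\sum_{i=1}^{|x|}k_1(x_i,y_{\pi(i)})\,,
$$
where $\pi$ runs over the injections of $\{1,\ldots,|x|\}$ into $\{1,\ldots,|y|\}$.
\end{defi}

In particular, writing $PQ$ for the pair $(P,Q)$,
\begin{equation}\label{eq:pairs}
k_A(PQ,RS)=\max\bigl(k_1(P,R)+k_1(Q,S),\;k_1(P,S)+k_1(Q,R)\bigr)\,.
\end{equation}

\begin{thm}[Vert \cite{Vert}]\label{thm}
The kernel $k_A$ is positive definite for some choices of $(\Xcal',k_1)$, and fails to be so for others.
\end{thm}

\begin{rem}
The formula printed in \cite{Vert} lets $\pi$ run over the permutations of $\{1,\ldots,|x|\}$ only. It agrees with Definition \ref{def} when $|x|=|y|$, and also when $\Xcal'$ has one element. Lemmas \ref{lem:pos}--\ref{lem:gauss}, and hence the theorem, therefore hold under either convention.
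\end{rem}

The two halves of Theorem \ref{thm} are the next two lemmas. The example in the first is that of \cite{Vert}.

\begin{lem}\label{lem:pos}
If $\Xcal'$ has one element and $k_1=1$, then $k_A$ is positive definite.
\end{lem}
\begin{proof}
Here $k_A(x,y)=\min(|x|,|y|)$. Thus (\ref{eq:inp}) holds with $\Phi(x)\in\ell^2$ the sequence made of $|x|$ ones followed by zeros.
\end{proof}

\begin{lem}\label{lem:neg}
If $\Xcal'=\{0,1\}^2$ and $k_1(P,Q)=P\cdot Q$, then $k_A$ is not positive definite.
\end{lem}
\begin{proof}
The dot product is positive definite, and it is nonnegative on $\Xcal'$. Let $O=(0,0)$, $U=(1,0)$, $V=(0,1)$ and $W=(1,1)$. For $P=(p_1,p_2)$ and $Q$ in $\Xcal'$, formula (\ref{eq:pairs}) gives
$$
k_A(OP,OQ)=P\cdot Q\,,\qquad k_A(OP,UV)=\max(p_1,p_2)\,.
$$
Suppose that $k_A$ satisfies (\ref{eq:inp}). By the first identity,
$$
\|\Phi(OU)+\Phi(OV)-\Phi(OW)\|^2=\|U+V-W\|^2=0\,,
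$$
so $\Phi(OU)+\Phi(OV)=\Phi(OW)$. By the second, taking the inner product with $\Phi(UV)$ yields $1+1=1$, a contradiction.
\end{proof}

This completes the proof of Theorem \ref{thm}.

\begin{rem}
Lemma \ref{lem:neg} can also be checked without (\ref{eq:inp}). The Gram matrix $K$ of $OU,OV,OW,UV$ and a vector $c$ with $c^\top Kc=-2$ are
$$
K=\begin{pmatrix}1&0&1&1\\0&1&1&1\\1&1&2&1\\1&1&1&2\end{pmatrix},
\qquad
c=\begin{pmatrix}2\\2\\-2\\-1\end{pmatrix}.
$$
\end{rem}

We close with two complements, on which the theorem does not depend. The first is the statement of \cite[Lemma 2]{Vert}, with a shorter proof. Its base kernel is positive, and is a standard example of a positive definite kernel \cite{Scholkopf}.

\begin{lem}\label{lem:gauss}
If $\Xcal'=\RR^2$ and $k_1(P,Q)=\exp(-\gamma\|P-Q\|^2)$ with $\gamma>0$, then $k_A$ is not positive definite.
\end{lem}
\begin{proof}
Take a regular octagon centered at the origin whose side $s$ satisfies $\exp(-\gamma s^2)=2/3$. Let $P_1,\ldots,P_4$ be consecutive vertices, and let $x_i=(P_i,-P_i)$. By (\ref{eq:pairs}), $k_A(x_i,x_j)=2\exp(-\gamma\delta^2)$, where $\delta$ is the distance from $P_i$ to the nearer of $\pm P_j$. For $|i-j|=0,1,2,3$ we have $\delta^2=0$, $s^2$, $(2+\sqrt2)s^2$, $s^2$ respectively. Since $2+\sqrt2>3$,
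\[
\sum_{i,j=1}^4(-1)^{i+j}k_A(x_i,x_j)
=8\left(1-\tfrac43+\left(\tfrac23\right)^{2+\sqrt2}\right)
<8\left(-\tfrac13+\tfrac8{27}\right)<0\,.\qedhere
\]
\end{proof}

The second complement is that these counterexamples cannot be made smaller. On tuples of length one $k_A$ is just $k_1$, so a tuple of length at least two is needed. Four tuples are needed as well.

\begin{lem}\label{lem:three}
For every choice of $(\Xcal',k_1)$, the Gram matrix of $k_A$ on any three tuples $x,y,z$ is positive semidefinite.
\end{lem}
\begin{proof}
Apply (\ref{eq:inp}) to $k_1$ to view the entries of $x,y,z$ as vectors of a Hilbert space $\Hcal$, and append zero vectors until the three tuples lie in the same space $\Hcal^n$. Since $k_1\geq0$, extending a partial matching never lowers its score. Hence $k_A(v,w)$, for $v,w\in\{x,y,z\}$, is the largest inner product in $\Hcal^n$ of $v$ with a reordering of $w$. In particular $k_A(v,v)=\|v\|^2$, by the Cauchy--Schwarz inequality.

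Let $a,b,c$ be real coefficients for $x,y,z$. Two of them have a nonnegative product, so by symmetry we may assume $ab\geq0$. Reorder $x$ and $y$, which does not change $k_A$, so that $k_A(x,z)=\inp{x,z}$ and $k_A(y,z)=\inp{y,z}$. The quadratic form of the Gram matrix at $(a,b,c)$ then equals
$$
\|ax+by+cz\|^2+2ab\,\bigl(k_A(x,y)-\inp{x,y}\bigr)\,,
$$
and both terms are nonnegative.
\end{proof}

\end{document}
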